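# A Short Proof of Transference under the Skorokhod Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transference theorem of Deshmukh, Majumdar and Prabhu concerns two traces on compact time intervals whose Skorokhod distance is less than δ. If one trace satisfies a closed formula of the timed logic TLTL in negation-normal form, then the other satisfies the δ-relaxation of that formula. We prove this from the definitions by one induction with three short cases. The same induction covers propositional traces and $\mathbb R^n$-valued traces (under any $L_p$ norm), with the original relaxation constants. It needs no untimed formula, no global witness for the freeze variables, no reduction from signals to propositions, and no finite variability assumption.

## 1 Introduction

In conformance testing, one measures the distance between the outputs of two systems in order to carry guarantees from one system to the other. Deshmukh, Majumdar and Prabhu [3] proposed the Skorokhod metric for this purpose. Their justification is a *transference theorem*: a TLTL formula in negation-normal form that holds on one trace also holds on a nearby trace, once its numerical constraints are loosened by explicit amounts.

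The proof in [3] has three stages.

1. The timing constraints are erased, and the untimed formula is transferred by induction.
2. The freeze variables are renamed apart, a witnessing time is chosen for each, and the constraints are restored in relaxed form.
3. Real-valued traces are converted to propositional traces, and the first two stages are applied to these.

**Transference in One Step.** We replace the three stages by one inclusion. Let $[\![\phi]\!]_{\pi,\mathcal E}$ be the set of times at which $\phi$ holds on the trace $\pi$, when $\mathcal E$ gives the values of the freeze variables. Let $r$ be a retiming that matches $\pi$ to $\pi'$ within $\delta$, and let $\phi'$ be the relaxed formula. We show that

$$r\big([\![\phi]\!]_{\pi,\mathcal E}\big)\subseteq[\![\phi']\!]_{\pi',\,r\circ\mathcal E}\qquad\text{for every }\mathcal E.$$

For constraints this is one inequality, the same for times and for signal values. For the freeze quantifier it is an identity between environments. The four binary connectives form a single case, because each is a monotone operation on sets that commutes with $r$.

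The complete proof is in Appendix A and uses no outside result. It also avoids two steps, in stages 2 and 3, that do not hold as written (Appendix B).

**Related Work.** The theorem, the relaxation, and the idea of moving frozen times along the retiming come from [3]. That paper contains the only earlier proof we have seen, and our comparisons and theorem numbers refer to it. We have not examined the proofs in the journal version [4]. Freeze quantifiers are due to Alur and Henzinger [2].

The style of induction is classical. It is the one used to show that surjective homomorphisms preserve positive formulae, which is the easy direction of Lyndon's theorem [7]. Fainekos and Pappas [5] use a related induction for perturbations of signal values. Our contribution is the choice of induction hypothesis, which lets this one argument prove the whole transference theorem.

Abbas, Mittelmann and Fainekos [1], and Gazda and Mousavi [6], transfer metric temporal logic properties under hybrid conformance, which need not preserve the order of time. Qin et al. [8] study transference for stochastic systems through the robust semantics of signal temporal logic. These logics have no freeze quantifiers.

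## 2 Preliminaries

**Traces.** A *trace* is a function $\pi:I\to\mathcal O$, where $I\subseteq\mathbb R_+$ is a compact interval of positive length. The value space $\mathcal O$ carries a distance $D$ and is of one of two kinds.

- For *propositional* traces, $\mathcal O=2^{\mathcal P}$ for a set $\mathcal P$ of propositions. Distinct values are at distance $\infty$.
- For *$\mathbb R^n$-valued* traces, $D$ comes from an $L_p$ norm with $1\le p\le\infty$, such as the $L_2$ norm used in [3]. We need only that $|v[k]-w[k]|\le D(v,w)$ for each coordinate $k$.

Traces need not be continuous or of finite variability.

**Retimings.** A *retiming* $r:I\to I'$ is an increasing bijection between two such intervals. It is automatically continuous.

**Definition 1 (Skorokhod Metric).** For traces $\pi:I\to\mathcal O$ and $\pi':I'\to\mathcal O$, put

$$D_S(\pi,\pi')=\inf_r\ \max\Big(\sup_{t\in I}|r(t)-t|,\ \sup_{t\in I}D\big(\pi(t),\pi'(r(t))\big)\Big),$$

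where $r$ ranges over the retimings from $I$ to $I'$.

## 3 Transference of Logical Properties

### 3.1 The Logic TLTL

We present the two logics of [3] together. *Freeze variables* store times. For $\mathbb R^n$-valued traces there are also $n$ *signal variables*, one for each coordinate.

**Definition 2 (Syntax).** Formulae in negation-normal form are given by

$$\phi::=\mathsf{true}\mid\mathsf{false}\mid p\mid\neg p\mid f(\bar z)\sim0\mid x.\phi\mid\phi_1*\phi_2,\qquad *\in\{\wedge,\vee,\mathcal U,\mathcal W\}.$$

Here $x$ is a freeze variable, and the literals $p,\neg p$ with $p\in\mathcal P$ are used only for propositional traces. In a *constraint* $f(\bar z)\sim0$, the tuple $\bar z=(z_1,\dots,z_l)$ consists of variables, $f$ is any real-valued function of their values, and ${\sim}\in\{\le,<,\ge,>\}$. A formula is *closed* if every occurrence of a freeze variable $x$ lies under a quantifier "$x.$".

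In [3], each constraint contains variables of only one kind. We do not need that restriction.

**Definition 3 (Semantics).** Let $\pi$ be a trace on $I$. An *environment* $\mathcal E$ maps the freeze variables into $I$. The set $[\![\phi]\!]_{\pi,\mathcal E}\subseteq I$ of times at which $\phi$ holds is defined as follows.

- *Atoms.* The formula $\mathsf{true}$ holds everywhere and $\mathsf{false}$ nowhere. At time $t$, the literal $p$ holds iff $p\in\pi(t)$, and $\neg p$ holds iff $p\notin\pi(t)$. A constraint $f(\bar z)\sim0$ holds at $t$ iff $f(\bar a)\sim0$, where $\bar a$ is the *value of $\bar z$ at $(\pi,t,\mathcal E)$*. That is, $a_i=\mathcal E(z_i)$ if $z_i$ is a freeze variable, and $a_i=\pi(t)[k]$ if $z_i$ is the $k$-th signal variable.

- *Freeze quantifier.* We have $t\in[\![x.\phi]\!]_{\pi,\mathcal E}$ iff $t\in[\![\phi]\!]_{\pi,\mathcal E[x:=t]}$, where $\mathcal E[x:=t]$ is $\mathcal E$ with the value of $x$ changed to $t$.

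- *Connectives.* We have $[\![\phi_1*\phi_2]\!]_{\pi,\mathcal E}=[\![\phi_1]\!]_{\pi,\mathcal E}*[\![\phi_2]\!]_{\pi,\mathcal E}$. On subsets $A,B$ of $I$, the operations $\wedge$ and $\vee$ are intersection and union, and

$$\begin{aligned}A\,\mathcal U\,B&=\{t\in I: [t,s)\subseteq A\cup B\text{ for some }s\in B\text{ with }s\ge t\},\\ A\,\mathcal W\,B&=(A\,\mathcal U\,B)\cup\{t\in I:[t,\max I]\subseteq A\}.\end{aligned}$$

For closed $\phi$, we write $\pi\models\phi$ if $\min I\in[\![\phi]\!]_{\pi,\mathcal E}$ for some $\mathcal E$.

Clause by clause, $t\in[\![\phi]\!]_{\pi,\mathcal E}$ is the relation written $\pi^t\models_{\mathcal E}\phi$ in [3]. As usual, $\Diamond\phi$ abbreviates $\mathsf{true}\,\mathcal U\,\phi$, and $\Box\phi$ abbreviates $\phi\,\mathcal W\,\mathsf{false}$.

### 3.2 Transference for Propositional and $\mathbb R^n$-valued Traces

**Definition 4 (δ-relaxation).** Let $J$ assign an interval to each variable, and put $J(\bar z)=\prod_iJ(z_i)$. For a constraint $f(\bar z)\sim0$, let

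$$K=\sup\big\{|f(\bar a)-f(\bar a')|:\ \bar a,\bar a'\in J(\bar z),\ \|\bar a-\bar a'\|_\infty\le\delta\big\}.$$

The formula $\mathsf{rx}^\delta_J(\phi)$ is obtained from $\phi$ by replacing each constraint with

$$f(\bar z)+K\sim0\quad\text{if }{\sim}\in\{\ge,>\},\qquad\qquad f(\bar z)-K\sim0\quad\text{if }{\sim}\in\{\le,<\}.$$

Everything else in $\phi$ is kept. If $K=\infty$, the relaxed constraint is true.

Given traces $\pi$ on $I$ and $\pi'$ on $I'$, we choose $J$ as in [3]:

- for a freeze variable, it is the convex hull of $I\cup I'$;
- for the $k$-th signal variable, it is the convex hull of all values taken by the $k$-th coordinates of $\pi$ and $\pi'$.

The following statement combines Theorems 2 and 3 of [3].

**Theorem 1 (Transference).** *Let $\pi,\pi'$ be both propositional or both $\mathbb R^n$-valued traces, with $D_S(\pi,\pi')<\delta<\infty$. Let $\phi$ be a closed formula in negation-normal form. If $\pi\models\phi$, then $\pi'\models\mathsf{rx}^\delta_J(\phi)$.*

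It is remarked in [3], with details omitted, that smaller intervals suffice when witnessing values of the variables are known. Our proof gives a precise version of this remark. Allow atoms $\bar z\in C$ for arbitrary sets $C$ of real tuples, and regard every constraint as an atom of this form.

**Corollary 1 (Local Relaxation).** *Let $\pi,\pi',\delta,\phi$ be as in Theorem 1, with these more general atoms. Form $\phi'$ by replacing each occurrence of an atom $\bar z\in C$ with an atom $\bar z\in C'$ such that*

$$\bar a\in C,\quad \bar a,\bar a'\in J(\bar z),\quad\|\bar a-\bar a'\|_\infty\le\delta\quad\Longrightarrow\quad\bar a'\in C'.$$

*If $\pi\models\phi$, then $\pi'\models\phi'$.*

In particular, suppose that values $w_i$ witness $\pi\models\phi$, in the sense that $\phi$ still holds when each constraint involving $z_i$ also requires $z_i=w_i$. Applying the corollary to this stronger formula shows that $K$ may be computed with $J(z_i)\cap[w_i-\delta,w_i+\delta]$ in place of $J(z_i)$.

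**Example 1 (Temporal Constraints).** The running example of [3] contains the constraint $q(x,y,z)\le d$, where

$$q(x,y,z)=(y-x)^2+(z-y)^2+(z-x)^2.$$

The function $\sqrt q$ is a seminorm. By convexity its maximum on $[-\delta,\delta]^3$ is attained at a vertex, and it equals $2\sqrt2\,\delta$. By the triangle inequality and Corollary 1, the constraint may be relaxed to $q\le(\sqrt d+2\sqrt2\,\delta)^2$. For traces at distance less than $\delta$, the bound in [3] is $(\sqrt d+2\sqrt3\,\delta)^2$.

## 4 Conclusion

Transference rests on two properties of a matching between traces. The matching moves each time and each value by at most $\delta$, which handles the atoms. It is also an order isomorphism, which handles the temporal operators. An inclusion between truth sets, stated for all environments, combines the two in one induction.

## References

1. H. Abbas, H. Mittelmann, and G. Fainekos. Formal property verification in a conformance testing framework. In *MEMOCODE*, 2014.
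2. R. Alur and T. A. Henzinger. A really temporal logic. *Journal of the ACM*, 41(1), 1994.
3. J. V. Deshmukh, R. Majumdar, and V. S. Prabhu. Quantifying conformance using the Skorokhod metric (full version). arXiv:1505.05832, 2015.
4. J. V. Deshmukh, R. Majumdar, and V. S. Prabhu. Quantifying conformance using the Skorokhod metric. *Formal Methods in System Design*, 50, 2017.
5. G. E. Fainekos and G. J. Pappas. Robustness of temporal logic specifications for continuous-time signals. *Theoretical Computer Science*, 410(42), 2009.
6. M. Gazda and M. R. Mousavi. Logical characterisation of hybrid conformance. In *ICALP*, LIPIcs 168, article 130, 2020.
7. R. C. Lyndon. Properties preserved under homomorphism. *Pacific Journal of Mathematics*, 9(1), 1959.
8. X. Qin, N. Hashemi, L. Lindemann, and J. V. Deshmukh. Conformance testing for stochastic cyber-physical systems. arXiv:2308.06474, 2023.

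## Appendix

### A. Transference Proofs

**Proof of Theorem 1.** Since $D_S(\pi,\pi')<\delta$, there is a retiming $r:I\to I'$ with

$$|r(t)-t|\le\delta\quad\text{and}\quad D\big(\pi(t),\pi'(r(t))\big)\le\delta\qquad\text{for all }t\in I.\tag{1}$$

Write $\psi'$ for $\mathsf{rx}^\delta_J(\psi)$. We show by induction on $\psi$, closed or not, that

$$r\big([\![\psi]\!]_{\pi,\mathcal E}\big)\subseteq[\![\psi']\!]_{\pi',\,r\circ\mathcal E}\qquad\text{for every environment }\mathcal E.\tag{2}$$

Taking $\psi=\phi$ then proves the theorem, because $r(\min I)=\min I'$.

*Atoms.* The constants are immediate. For literals, (1) and $\delta<\infty$ give $\pi(t)=\pi'(r(t))$. For a constraint $f(\bar z)\sim0$, let $\bar a$ and $\bar a'$ be the values of $\bar z$ at $(\pi,t,\mathcal E)$ and at $(\pi',r(t),r\circ\mathcal E)$. Each pair $(a_i,a_i')$ has the form $\big(s,r(s)\big)$ with $s\in I$, or the form $\big(\pi(t)[k],\pi'(r(t))[k]\big)$. Hence $\bar a,\bar a'\in J(\bar z)$, and $\|\bar a-\bar a'\|_\infty\le\delta$ by (1). By the definition of $K$,

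$$f(\bar a')-K\le f(\bar a)\le f(\bar a')+K.$$

So if the constraint holds at $t$, its relaxation holds at $r(t)$.

*Freeze quantifier.* Let $t\in[\![x.\psi]\!]_{\pi,\mathcal E}$, that is, $t\in[\![\psi]\!]_{\pi,\mathcal E[x:=t]}$. By induction, $\psi'$ holds on $\pi'$ at $r(t)$ in the environment

$$r\circ(\mathcal E[x:=t])=(r\circ\mathcal E)[x:=r(t)].$$

This says that $r(t)\in[\![x.\psi']\!]_{\pi',\,r\circ\mathcal E}$.

*Connectives.* Each operation $*$ in Definition 3 is monotone in both arguments. Each also commutes with $r$. Indeed, an increasing bijection preserves order, unions, intersections and inclusions, and it maps $[t,s)$ onto $[r(t),r(s))$ and $[t,\max I]$ onto $[r(t),\max I']$. Put $A_i=[\![\psi_i]\!]_{\pi,\mathcal E}$ and $A_i'=[\![\psi_i']\!]_{\pi',\,r\circ\mathcal E}$. By induction $r(A_i)\subseteq A_i'$, so

$$r(A_1*A_2)=r(A_1)*r(A_2)\subseteq A_1'*A_2'.$$

This is (2) for $\psi_1*\psi_2$. ∎

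**Proof of Corollary 1.** Run the same induction over the occurrences of subformulae $\psi$ in $\phi$, with $\psi'$ the corresponding subformula of $\phi'$. The tuples $\bar a,\bar a'$ in the atomic case lie in $J(\bar z)$ and satisfy $\|\bar a-\bar a'\|_\infty\le\delta$. So $\bar a\in C$ implies $\bar a'\in C'$ by hypothesis. The other cases are unchanged. ∎

### B. Details on the Omitted Stages

The following examples are not needed for the proof. They show why stages 2 and 3 of the earlier argument had to be replaced rather than shortened.

**Example 2 (No Global Witness).** Stage 2 chooses one assignment of times that satisfies all the freeze constraints of the formula. Every trace on $[0,2]$ satisfies

$$\Box\,x.(x\le1\ \vee\ x>1).$$

Both constraints are needed, but no value of $x$ satisfies both. The inclusion (2) holds for every environment, so it requires no such choice.

**Example 3 (Conversion to Propositions).** Stage 3 turns the relaxed signal constraints into propositions, and asserts that the two resulting traces are at distance less than $\delta$. On $[0,1]$, take

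$$\pi(t)=-t,\qquad\pi'(t)=-t-\tfrac12,\qquad\delta=1,$$

and let $\phi$ be $y\ge0$, where $y$ is the signal variable. Then $\pi\models\phi$ and $D_S(\pi,\pi')\le\frac12$. Since $J(y)=[-\frac32,0]$, the relaxed constraint is $y+1\ge0$. It holds at all times on $\pi$, but only during $[0,\frac12]$ on $\pi'$. The two propositional traces are therefore at infinite distance.

A finite propositional distance requires the truth sets to be equal after retiming, whereas transference needs only an inclusion. In this example, with $r$ the identity, (2) reads $\{0\}\subseteq[0,\frac12]$.
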